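# On the Cost of Routing a Mixture of Subspaces with a Linear Router

Claude

*Autonomous unpublished manuscript*

## Abstract

Most Mixture-of-Experts (MoE) models route with a single linear layer. Such a router separates $k$ well-separated Gaussian clusters with $k$ experts, but it cannot do the same for $k$ subspaces. We ask whether adding experts repairs this, and how many are needed. For $k$ random $t$-dimensional subspaces of $\mathbb R^d$ and noise of variance $\sigma^2$, we show that in high dimension the answer is $k^{\alpha+o(1)}$, where
$$\alpha=\frac{1+\sigma^2}{1-t/d}.$$
Below this threshold, the best routing accuracy with $N$ experts is $N^{1/\alpha}k^{-1+o(1)}$. The result covers all softmax routers with weights of norm $k^{o(1)}$ and all top-1 routers with margin $k^{-o(1)}$, however they are trained. The main tool is a dimension-free inequality for the Gaussian measure of a union of halfspaces under a change of covariance.

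## 1 Introduction

An MoE layer consists of $N$ experts and a router that decides which expert sees each input (Jacobs et al., 1991; Fedus et al., 2022). The usual router computes one linear score per expert and applies a softmax or takes the top score. One hopes that it recovers the latent clusters of the data, so that each expert has only one cluster to fit.

Dikkala et al. (2023) test this hope on synthetic data. On mixtures of Gaussians, their linear router learns to send each cluster to one expert. On noisy mixtures of random subspaces, they replace it by a depth-3 network, because subspaces are not linearly separable.

This obstruction concerns routers with one expert per subspace. A subspace could instead be split among many experts, none of which sees any other subspace. Each expert would still specialize, and each input would still activate one expert. This suggests three questions:

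- How many experts does a linear router need to separate $k$ subspaces?
- How well can it do with fewer?
- How sparse can the routing of a single subspace be?

### 1.1 Our Theoretical Results

Theorem 1 answers the first two questions. With $N$ experts a linear router can serve about $N^{1/\alpha}$ subspaces, and no other use of the experts is substantially better. Without noise, subspaces of dimension $d/3$ cost $k^{3/2+o(1)}$ experts, and subspaces of dimension $d/2$ cost $k^{2+o(1)}$. A router with quadratic scores needs only $k$.

Corollary 1 answers the third question in terms of the per-cluster routing entropy used by Dikkala et al. The smallest value attainable by an accurate linear router is $(\alpha-1+o(1))\log k$.

The optimal router is simple: its rows are noiseless samples from the clusters. The work lies in showing that nothing does better, since the rows may depend on the subspaces, be strongly correlated, and live at very different scales. For this we prove a Gaussian inequality, Theorem 2. Theorem 3 gives a simpler bound that needs no margin, applies also to hierarchical routers, and has the optimal exponent when $t/d\to0$.

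### 1.2 Prior work

The data model and the entropy metric come from Dikkala et al. (2023), and our construction adapts their idea of initializing router rows at training examples. Their guarantees for clustered data, like those of Chen et al. (2022), concern clusters marked by a mean vector.

Wang and E (2025) approximate functions on manifolds with MoE networks, using an extra layer to make up for the linearity of the gate. Wong et al. (2026) study how small the rank of a linear router can be. For unions of subspaces, Nokleby et al. (2014) bound how many classes an unrestricted classifier can distinguish. Xu et al. (2025) show that a random quadratic layer, of width polynomial in $t$, makes subspaces linearly separable. Viewed as a classifier, our router is the multi-prototype model of Aiolli and Sperduti (2005). We know of no earlier superlinear lower bound on its size for this data.

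Several ideas in the proofs are borrowed. Lemma 1 varies an exponent along an interpolation, as in Gross (1975). Lemma 5 is a known type of hub labeling (Cohen, 1997; Thorup and Zwick, 2005). The reduction from softmax to top-1 routing combines the Gumbel-max trick with the device of Dikkala et al. of freezing noise into the biases.

## 2 Preliminaries

We write $\gamma$ for the standard Gaussian measure on any Euclidean space.

**Data.** Let $P_1,\dots,P_k$ be the orthogonal projections onto independent, uniformly random $t$-dimensional subspaces of $\mathbb R^d$. An input is generated by choosing $c\in[k]$ uniformly and sampling from
$$\mu_c=\mathcal N(0,P_c+\sigma^2I).$$
We fix $\sigma\ge0$ and $\rho\in[0,1)$, not both zero, and let $k\to\infty$ with $t/d\to\rho$ and $t/\log k\to\infty$. From now on $\alpha=(1+\sigma^2)/(1-\rho)>1$. The letter $C$ denotes constants that depend only on fixed parameters.

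**Router.** A linear router has scores $\ell_j(x)=\langle w_j,x\rangle+b_j$ for $j\in[N]$, and softmax probabilities $R_j(x)\propto e^{\ell_j(x)}$. Its experts are partitioned into sets $S_1,\dots,S_k$, possibly empty, where $S_c$ serves cluster $c$. All of these may depend on the subspaces.

### 2.1 Metrics

- **Softmax accuracy** is $\mathrm{Acc}=\frac1k\sum_c\sum_{i\in S_c}\mathbb E_{\mu_c}R_i(x)$.
- **Top-1 accuracy at margin $\eta$** is
$$\mathrm{Acc}_\eta=\frac1k\sum_c\mu_c\big\{x:\ \exists i\in S_c\ \ \forall j\notin S_c,\ \ \ell_i(x)-\ell_j(x)>\eta\|w_i-w_j\|\big\}.$$
The event says that one expert of the right cluster beats all experts of other clusters throughout the ball of radius $\eta$ around $x$. Inputs have norm of order $\sqrt d$, whereas we take $\eta\le1$.
- **Per-cluster entropy** is $\frac1k\sum_cH(\mathbb E_{\mu_c}R(x))$, where $H$ is Shannon entropy. Dikkala et al. call this the average sparsity per cluster.

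## 3 Theoretical Results

The results are stated here and proved in the Appendix.

### 3.1 A Linear Router Needs $k^\alpha$ Experts

**Theorem 1.** *(Informal) Let $N=k^a$. If $a>\alpha$, some linear router has accuracy $1-o(1)$. If $a\le\alpha$ and $d$ is polynomially larger than $N$, the best accuracy is $k^{a/\alpha-1+o(1)}$. This holds for softmax routers with rows of norm $k^{o(1)}$, and for top-1 routers with arbitrary rows at margin $k^{-o(1)}$.*

The formal statement is Theorem 4 in Appendix B. To see where $\alpha$ comes from, give each subspace $N/k$ random unit rows inside it. An input's own rows have scores of variance $1+\sigma^2$, and the other rows have scores of variance about $\rho+\sigma^2$. The right cluster wins when
$$(1+\sigma^2)\log(N/k)>(\rho+\sigma^2)\log N,$$
that is, when $N>k^\alpha$.

**Corollary 1.** *Let $d\ge k^\alpha$ and $2\log k\le B\le k^{o(1)}$. With probability $1-o(1)$, every softmax router with rows of norm at most $B$ and $\mathrm{Acc}=1-o(1)$ has per-cluster entropy at least $(\alpha-1-o(1))\log k$, whatever its number of experts. The constant $\alpha-1$ is optimal.*

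### 3.2 Unions of Halfspaces Under a Change of Covariance

The lower bound compares each cluster with the isotropic Gaussian of the same average variance. We split the input as $(y,z)$, where cluster $c$ is nearly isotropic in $y$ and the router, on isotropic inputs, nearly ignores $z$. For cluster $c$ to be routed correctly, $z$ must overturn the decision suggested by $y$. We cover this event by about $|S_c|$ halfspaces in $z$ and apply the following inequality.

**Theorem 2.** *Let $\lambda\ge1$, and let $\mu$ be a centered Gaussian law of $(y,z)\in\mathbb R^p\times\mathbb R^q$ with covariance $\Sigma\preceq\lambda I$, under which $y$ is standard. Let*
$$A=\bigcup_{i=1}^m\{(y,z):\langle v_i,z\rangle>g_i(y)\},$$
*where the $g_i$ are measurable with values in $[-\infty,\infty]$. If $\varepsilon\in(0,1]$ and $\gamma(A)\le\varepsilon$, then for an absolute constant $C$,*
$$\mu(A)\le m^{1-1/\lambda}\,\varepsilon^{1/\lambda}\,e^{C\sqrt{\log(2m/\varepsilon)}}.$$

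The variables $y$ and $z$ may be correlated under $\mu$, and the halfspaces may overlap arbitrarily. A union bound would give $m$ in place of $m^{1-1/\lambda}$, which is too weak for Theorem 1.

### 3.3 Hierarchical Routers Do Not Help at Low Rank

Call a router *log-concave* if its probabilities $R_j(x)$ are log-concave functions of $x$. This includes linear softmax routers of any norm and linear top-1 routers with ties broken by index. It also includes trees of such gates with $N$ leaves (Jordan and Jacobs, 1994).

**Theorem 3.** *For $\sigma>0$ and any $k$ subspaces in any dimension, every log-concave router with $N$ experts has $\mathrm{Acc}\le N^{1/(1+\sigma^2)}/k$.*

When $\rho=0$, this matches the construction of Theorem 1.

## 4 Conclusion

A linear router can separate a mixture of subspaces, but it pays a factor $k^{\alpha-1+o(1)}$ in the number of experts. The exponent grows with the noise and with the fraction of the space that each subspace occupies. This quantifies what a nonlinear router saves on such data.

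### 4.1 Open Questions

Does gradient descent reach the threshold from random initialization? Does the lower bound persist when $\rho>0$ and $d\ll N$, or at margin zero? Can trees of linear gates beat the exponent $\alpha$ when $\rho>0$?

## Limitations

For $\rho>0$, the sharp lower bound needs more dimensions than experts, and it needs the margin or norm condition. Theorem 1 is asymptotic, and its $k^{o(1)}$ factor may matter at small $k$. Our metrics measure specialization, so large experts could have low test loss even under poor routing. We report no experiments.

## A Proofs of Theorems 2 and 3

We use four standard facts.

- **(F1)** Every law $\nu$ satisfies $\|\mathbb E_\nu x\|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.
- **(F2)** If $d\nu/d\gamma$ is log-concave, then $\mathrm{Cov}(\nu)\preceq I$ (Brascamp and Lieb, 1976).
- **(F3)** The Poincaré inequality $\mathrm{Var}_\gamma f\le\mathbb E_\gamma\|\nabla f\|^2$.
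- **(F4)** If $f\ge0$ grows at most exponentially and $\nu\propto f\gamma$, then differentiating the Gaussian density gives
$$\frac{d}{ds}\Big|_{s=0}\log\mathbb E_{\mathcal N(0,I+sX)}f=\tfrac12\langle X,\ \mathbb E_\nu xx^\top-I\rangle.$$

We first prove a version of Theorem 2 for exponential moments.

**Lemma 1.** *Let $\mu$ be as in Theorem 2. Let $\phi(y,z)=\max_{i\le m}(\langle h_i,z\rangle-g_i(y))$, where the $g_i$ are measurable with values in $[0,\infty]$. Then*
$$\mathbb E_\mu e^{\phi/\lambda}\le m^{1-1/\lambda}\,(\mathbb E_\gamma e^\phi)^{1/\lambda}.$$

*Proof.* By dominated convergence we may assume the $g_i$ are bounded. We may also replace $\phi$ by
$$\zeta\log\sum_i\exp\big((\langle h_i,z\rangle-g_i(y))/\zeta\big),\qquad 0<\zeta\le1,$$
which converges to it uniformly as $\zeta\to0$. Let $\pi(x)$ be the corresponding softmax distribution on $[m]$. Then $\nabla_z\phi=\mathbb E_\pi h_i$ and $\nabla_z^2\phi=\zeta^{-1}\mathrm{Cov}_\pi(h_i)$.

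Put $\kappa=\lambda-1$ and $X=\Sigma-I$. For $s\in[0,1]$, let $\Sigma_s=I+sX$, $\beta_s=1/(1+s\kappa)$, and
$$\Psi(s)=\beta_s^{-1}\log\mathbb E_{\mathcal N(0,\Sigma_s)}e^{\beta_s\phi}.$$
The lemma states that $\Psi(1)\le\Psi(0)+\kappa\log m$. The function $\Psi$ is continuous, because the law of $y$ does not depend on $s$ and $\phi$ is Lipschitz in $z$. So it suffices to prove $\Psi'\le\kappa\log m$ on $(0,1)$.

Fix such an $s$ and write $\beta=\beta_s$. Factor $\Sigma_s=LL^\top$, with $L$ block lower triangular and $L_{yy}=I$, and change variables by $L^{-1}$. The Gaussian becomes standard. The function $\phi$ keeps its form, with new vectors $h_i$ and with linear functions of $y$ added to the $g_i$. The matrix $X$ becomes $\tilde X=L^{-1}XL^{-\top}$. Since $X_{yy}=0$ and $X\preceq\kappa\beta\Sigma_s$,
$$\tilde X_{yy}=0,\qquad\tilde X\preceq\kappa\beta I.$$
In the new variables let $\nu\propto e^{\beta\phi}\gamma$, $D=\mathrm{KL}(\nu\|\gamma)$ and $T=\mathbb E_\nu xx^\top-I$. The derivative of $\beta^{-1}\log\mathbb E_\gamma e^{\beta\phi}$ in $\beta$ is $D/\beta^2$, and $\beta_s'=-\kappa\beta^2$. Together with (F4), this gives
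$$\Psi'(s)=-\kappa D+\frac1{2\beta}\langle\tilde X,T\rangle.\tag{1}$$

Draw $x\sim\nu$ and then $i\sim\pi(x)$. Let $u=\beta h_i$ and $(\bar y,\bar z)=\mathbb E[x\mid i]$. Integrating by parts in $z$ gives
$$T_{zy}=\mathbb E\,uy^\top=\mathbb E\,u\bar y^\top,\qquad T_{zz}=\mathbb E\,uz^\top=\mathbb E\,u\bar z^\top.$$
A second integration by parts gives
$$T_{zz}=\mathbb E_\nu\big[\beta^2\nabla_z\phi\,\nabla_z\phi^\top+\beta\nabla_z^2\phi\big]=\mathbb E\,uu^\top+\Gamma,$$
where $\Gamma=(\beta/\zeta-\beta^2)\,\mathbb E_\nu\mathrm{Cov}_\pi(h_i)\succeq0$. Thus, outside its $yy$ block, $T$ agrees with the positive semidefinite matrix
$$\mathbb E\begin{pmatrix}\bar y\\u\end{pmatrix}\begin{pmatrix}\bar y\\u\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&\Gamma\end{pmatrix}.$$
The two properties of $\tilde X$ now give
$$\langle\tilde X,T\rangle\le\kappa\beta\,(\mathbb E\|\bar y\|^2+\operatorname{tr}T_{zz}).$$
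Since $\operatorname{tr}T_{zz}=\mathbb E\langle u,\bar z\rangle\ge\mathbb E\|u\|^2$, we have
$$\operatorname{tr}T_{zz}\le2\mathbb E\langle u,\bar z\rangle-\mathbb E\|u\|^2\le\mathbb E\|\bar z\|^2.$$
Finally, by (F1) and the chain rule for relative entropy,
$$\mathbb E\|(\bar y,\bar z)\|^2\le2\,\mathbb E_i\,\mathrm{KL}(\mathrm{law}(x\mid i)\,\|\,\gamma)=2(D+I(x;i))\le2(D+\log m).$$
So $\langle\tilde X,T\rangle\le2\kappa\beta(D+\log m)$, and (1) gives the claim. $\square$

Next we bound the indicator of a union of halfspaces by such an exponential, with little loss of mass.

**Lemma 2.** *Let $G\ge1$ be an integer, $b=2G+4$ and $m\le e^{G^2/2}$. Let $v_1,\dots,v_m$ be unit vectors and $g_i\in[0,G]$. Suppose that $A=\bigcup_i\{\langle v_i,z\rangle\ge g_i\}$ has $\gamma(A)\le1/2$. Then there are integers $n_i\in[b]$ with*
$$\mathbb E_\gamma\exp\max_i n_i(\langle v_i,z\rangle-g_i)\le3e^{7b}\gamma(A).$$

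*Proof.* We may assume the $v_i$ are distinct: among equal vectors keep the smallest threshold, and give all copies the same $n_i$. Put $f_i=\langle v_i,z\rangle-g_i-2$, and minimize
$$F(\beta)=\mathbb E_\gamma\exp\max_i\beta_if_i\qquad\text{over }\beta\in[0,\infty)^m.$$
If some $\beta_i>b$, then $F(\beta)\ge e^{\beta_i^2/2-\beta_i(G+2)}>1=F(0)$. So a minimizer $\beta$ exists in $[0,b]^m$.

The variable $\max_if_i$ has a median at most $-2$ and, by (F3), variance at most $1$. Its mean is therefore at most $-1$. Hence $F$ decreases from $0$ along the diagonal, and $\min F<1$. This forces every $\beta_i>0$.

The vectors $\beta_iv_i$ are distinct, so ties have measure zero and $F$ is differentiable at $\beta$. Let $K_i$ be the polyhedron on which index $i$ attains the maximum. If $\gamma(K_i)>0$, let $\nu_i\propto e^{\beta_if_i}\mathbf 1_{K_i}\gamma$. Stationarity in $\beta_i$ gives $\mathbb E_{\nu_i}f_i=0$, and (F2) gives $\mathrm{Var}_{\nu_i}f_i\le1$. Thus $\nu_i(|f_i|\le2)\ge3/4$. On this event $z\in A$ and $e^{\beta_if_i}\le e^{2b}$. Summing over $i$,
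$$F(\beta)\le\tfrac43e^{2b}\gamma(A).$$

Take $n_i=\lceil\beta_i\rceil$. If $f_i\le3b$, then $n_if_i\le\beta_if_i+3b$. For a standard normal $\xi$,
$$\mathbb E[e^{n_if_i};f_i>3b]\le\mathbb E[e^{b\xi};\xi>3b]\le e^{-3b^2/2}.$$
So the expectation in the lemma is at most $e^{2b}\big(e^{3b}F(\beta)+me^{-3b^2/2}\big)$. To finish, note that $me^{-3b^2/2}\le e^{-b^2/2}\le\Pr(\xi\ge G)\le\gamma(A)$. $\square$

*Proof of Theorem 2.* We may assume $\varepsilon\le1/4$. Discard every $y$ whose section $A_y$ has $\gamma(A_y)>1/4$. By Markov's inequality the discarded set has probability at most $4\varepsilon$ under $\gamma$, and hence under $\mu$.

For the remaining $y$, the halfspaces with $v_i=0$ are empty and can be dropped. We normalize the other $v_i$, and note that $g_i(y)>0$. Let $G=\lceil\sqrt{2\log(m/\varepsilon)}\rceil$ and replace $g_i$ by $\min(g_i,G)$. The enlarged section has measure at most $\gamma(A_y)+\varepsilon\le1/2$.

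Lemma 2 supplies integers $n_i(y)$, and taking the lexicographically first valid choice makes them measurable. Set
$$\phi(y,z)=\max_in_i(y)(\langle v_i,z\rangle-g_i(y)),$$
with $\phi=-\infty$ at discarded $y$. This function has the form required by Lemma 1, with the at most $mb$ vectors $nv_i$, $n\in[b]$. It is nonnegative on the undiscarded part of $A$, and $\mathbb E_\gamma e^\phi\le6e^{7b}\varepsilon$. Therefore
$$\mu(A)\le4\varepsilon+\mathbb E_\mu e^{\phi/\lambda}\le4\varepsilon+(mb)^{1-1/\lambda}(6e^{7b}\varepsilon)^{1/\lambda}.\qquad\square$$

*Proof of Theorem 3.* Divide the input by $\sigma$. Cluster $c$ then has covariance $I+X$ with $0\preceq X\preceq\kappa I$, where $\kappa=\sigma^{-2}$. For $j\in S_c$, let $q(s)=\mathbb E_{\mathcal N(0,I+sX)}R_j$, which we may assume is positive.

At time $s$, change variables to make the Gaussian standard. Then $X$ becomes $\tilde X$ with $0\preceq\tilde X\preceq\frac\kappa{1+s\kappa}I$. The law $\nu\propto R_j\gamma$ has a log-concave density with respect to $\gamma$, bounded by $1/q(s)$. By (F4), (F2) and (F1),
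$$(\log q)'(s)\le\frac{\kappa}{2(1+s\kappa)}\|\mathbb E_\nu x\|^2\le\frac\kappa{1+s\kappa}\log\frac1{q(s)}.$$
So $(1+s\kappa)\log q(s)$ is nonincreasing, and $q(1)\le(\mathbb E_\gamma R_j)^{1/(1+\kappa)}$. Since $\sum_j\mathbb E_\gamma R_j=1$, summing over $j$ and applying Hölder's inequality gives $k\cdot\mathrm{Acc}\le N^{\kappa/(1+\kappa)}=N^{1/(1+\sigma^2)}$. $\square$

## B Proof of Theorem 1

**Theorem 4.** *Fix $a,\delta>0$ and consider linear routers with at most $N=\lceil k^a\rceil$ experts. Fix sequences $\eta$ and $B$ with $k^{-o(1)}\le\eta\le1$ and $2\log k\le B\le k^{o(1)}$. Let $\mathrm{OPT}$ denote either the supremum of $\mathrm{Acc}_\eta$ over all these routers, or the supremum of $\mathrm{Acc}$ over those with $\max_j\|w_j\|\le B$. With probability $1-o(1)$ over the subspaces:*

1. *If $a>\alpha$, then $\mathrm{OPT}=1-o(1)$.*
2. *If $a\le\alpha$, then $\mathrm{OPT}\ge k^{a/\alpha-1-o(1)}$.*
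3. *If $d\ge k^{a+\delta}$, then $\mathrm{OPT}\le k^{a/\alpha-1+o(1)}$.*

### B.1 The Construction

Let $a>\alpha$. Give cluster $c$ a set of $\lfloor N/k\rfloor$ independent rows drawn from $\mathcal N(0,P_c/t)$, with zero biases, and draw $x\sim\mu_c$. Given $x$ and the subspaces, the scores are independent centered Gaussians, and those of cluster $c'$ have variance $\|P_{c'}x\|^2/t$.

For $c'\ne c$, the projection $P_{c'}$ is independent of $x$. Since $t/\log k\to\infty$, the standard tail bounds for chi-squared variables and random projections show that, with probability $1-o(1)$, every row has norm at most $2$ and
$$\|P_cx\|^2/t=1+\sigma^2+o(1),\qquad\max_{c'\ne c}\|P_{c'}x\|^2/t\le\rho+\sigma^2+o(1).$$
In particular, the $k$ quadratic scores $\|P_{c'}x\|^2$ identify the cluster.

With probability $1-o(1)$, the largest score in $S_c$ is at least $\sqrt{(2-o(1))(1+\sigma^2)(a-1)\log k}$, and every other score is at most $\sqrt{(2+o(1))(\rho+\sigma^2)a\log k}$. Because $a>\alpha$, the gap is $\Omega(\sqrt{\log k})$, which gives margin $1$.

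Now multiply all rows by $\log k$. The margin is unchanged, and the softmax mass outside $S_c$ becomes at most $N\exp(-\Omega(\log^{3/2}k))=o(1)$. Both accuracies thus have expectation $1-o(1)$, and Markov's inequality gives part 1.

For part 2, fix $a'>\alpha$ and apply part 1, with exponent $a'$, to the first $\lfloor k^{a/a'}\rfloor$ clusters. This gives accuracy at least $(1-o(1))k^{a/a'-1}$ with at most $N$ experts. Let $a'\downarrow\alpha$.

### B.2 Three Geometric Lemmas

For part 3, divide the input by $\sqrt{t/d+\sigma^2}$. Margins change by a bounded factor, so we may still assume $k^{-o(1)}\le\eta\le1$. Cluster $c$ now has covariance $I+X_c$, where
$$X_c=\frac{P_c-(t/d)I}{t/d+\sigma^2},\qquad\mathbb EX_c=0,\qquad I+X_c\preceq(\lambda+o(1))I,\qquad\lambda=\frac{1+\sigma^2}{\rho+\sigma^2}.$$
Note that $1-1/\lambda=1/\alpha$. Set $\theta=\eta/\log^2k$.

For a subspace $U$, write $X_c|_U$ for the restriction of the quadratic form $X_c$ to $U$. Call its eigenvalues of absolute value greater than $\theta$ *outliers*, and let $n_c(U)$ be their number.

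**Lemma 3.** *There is $K=k^{o(1)}$ such that, with probability $1-o(1)$, every subspace $U$ with $\dim U\le N$ satisfies $\sum_cn_c(U)\le K\dim U$.*

*Proof.* Let $K=\lceil C_1\theta^{-2}\log(1/\theta)\rceil$ for a large constant $C_1$. Fix $1\le s\le N$ and put $n=Ks$. A *configuration* consists of unit vectors $u_1,\dots,u_n$ spanning at most $s$ dimensions, labels $c_r\in[k]$, and signs $\epsilon_r$, such that vectors with equal labels are orthogonal. Its *value* is $\sum_r\epsilon_ru_r^\top X_{c_r}u_r$. If some $s$-dimensional $U$ violates the lemma, its outlier eigenvectors give a configuration of value greater than $\theta n$.

The value of a fixed configuration is $\sum_c\langle X_c,M_c\rangle$, where $\sum_c\|M_c\|_F^2=n$. Write $P_c=O_cPO_c^\top$, with $P$ fixed and the $O_c$ independent and Haar distributed on $SO(d)$. The value then has mean zero and is $C\sqrt n$-Lipschitz in $(O_c)$, for the $\ell_2$ sum of Frobenius metrics. A $\Lambda$-Lipschitz function on this product exceeds its mean by $v$ with probability at most $\exp(-(d-2)v^2/(24\Lambda^2))$ (Meckes, 2019, Theorem 5.17). So the value exceeds $\theta n/2$ with probability at most $e^{-\theta^2dn/C}$.

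Moving each $u_r$ by at most $\theta/C$ changes the value by at most $\theta n/2$. Write $u_r=Qe_r$, with $Q$ a $d\times s$ isometry and $e_r$ a unit vector, and cover the matrices $Q$ in operator norm and the vectors $e_r$ in Euclidean norm. This gives a net of configurations at the required precision, of size at most
$$(2k)^n(C/\theta)^{sd+sn}.$$
The net points can be taken to be configurations themselves, at the cost of a factor $2$ in the radius.

By the choice of $K$, and since $N\le2dk^{-\delta}$, this size is at most $e^{\theta^2dn/(2C)}$ for large $k$. A union bound gives failure probability at most $e^{-ds}$. Summing over $s$ finishes the proof. $\square$

From now on we assume that this event holds.

**Lemma 4.** *Let $\dim U\le N$ and let $M\succeq0$ be an operator on $U$. There are orthogonal decompositions $U=Y_c\oplus Z_c$ such that, writing $\Pi_c$ for the projection onto $Z_c$,*
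$$\big\|X_c|_{Y_c}\big\|\le C\eta/\log k\quad\text{for all }c,\qquad\sum_c\operatorname{tr}(\Pi_cM)\le k^{o(1)}\operatorname{tr}M.$$

*Proof.* For $0\le r\le\lceil\log_2N\rceil$, let $U_r$ be spanned by the top $\min(2^r,\dim U)$ eigenvectors of $M$. Let $W_r=U_r\cap U_{r-1}^\perp$, with $U_{-1}=0$. On $W_r$ we have $M\preceq2^{1-r}(\operatorname{tr}M)I$.

Project the outlier eigenvectors of $X_c|_{U_r}$ onto $W_r$, and let $Z_c$ be the span of these projections over all $r$. By Lemma 3,
$$\sum_c\operatorname{tr}(\Pi_cM)\le\sum_r2^{1-r}\operatorname{tr}M\sum_cn_c(U_r)\le CK\log k\cdot\operatorname{tr}M.$$

Let $u\in Y_c=U\cap Z_c^\perp$ be a unit vector, with components $u_r\in W_r$. Each $u_r$ is orthogonal to the outlier eigenvectors of $X_c|_{U_r}$. So $|u_r^\top X_cv|\le\theta\|v\|$ for all $v\in U_r$, and
$$|u^\top X_cu|=\Big|\sum_ru_r^\top X_c\Big(u_r+2\sum_{r'<r}u_{r'}\Big)\Big|\le C\theta\log k.\qquad\square$$

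The last lemma handles rows at different scales.

**Lemma 5.** *For any $N\ge2$ points $w_j$, there are sets $\mathrm{hub}(j)\subseteq[N]$ of size at most $C\log^2N$ with the following property. Every pair $i,j$ has an index $u(i,j)\in\mathrm{hub}(i)\cap\mathrm{hub}(j)$ such that*
$$\|w_{u(i,j)}-w_j\|\le(1+\log_2N)\|w_i-w_j\|.$$

*Proof.* Rank the points uniformly at random. For each $j$, list the points by distance from $w_j$, and put into $\mathrm{hub}(j)$ each point that outranks all earlier ones. These events are independent, with probabilities $1,\frac12,\dots,\frac1N$. Repeat with $\lceil4\log_2N\rceil$ independent rankings. By the Chernoff bound, all the size bounds hold with probability at least $3/4$.

Fix $i,j$. Let $B_r$ be the set of points within distance $r\|w_i-w_j\|$ of $w_i$ for even $r$, and of $w_j$ for odd $r$. These sets are nonempty and nested, so $|B_{r+1}|\le2|B_r|$ for some $0\le r\le\log_2N$. In each ranking, the top point of $B_{r+1}$ lies in $B_r$ with probability at least $1/2$, and it then serves as $u(i,j)$. So all pairs succeed with probability at least $3/4$. $\square$

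### B.3 Top-1 Routers

Fix any router, let $U$ be the span of its rows, and project all inputs onto $U$. Every estimate below is uniform over routers. Call a quantity *negligible* if it is at most $e^{-\log^2k/C}$.

**Step 1: choosing the coordinates.** Let $J(x)$ be the top-scoring expert, with ties broken by index. Put $\tau=\eta/\log k$ and define
$$p_j(x)=\Pr_{\xi\sim\gamma}[J(x+\tau\xi)=j],\qquad q_j=\mathbb E_\gamma p_j.$$
Each $p_j$ is either smooth and positive or identically zero. Let $e_{ju}$ be the unit vector along $w_u-w_j$, or zero if these rows coincide. Define
$$F=\sum_j\mathbb E_\gamma\big[\nabla\sqrt{p_j}\,\nabla\sqrt{p_j}^{\,\top}\big],\qquad Q=\sum_jq_j\sum_{u\in\mathrm{hub}(j)}e_{ju}e_{ju}^\top.$$
We have $\nabla p_j=\tau^{-1}p_j\,\mathbb E[\xi\mid J(x+\tau\xi)=j]$. By (F1), this conditional mean has squared norm at most $2\log(1/p_j)$. Hence $\operatorname{tr}F\le(\log N)/(2\tau^2)$. Also $\operatorname{tr}Q\le C\log^2N$. Lemma 4 with $M=F+Q$ therefore gives decompositions with
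$$\sum_c\operatorname{tr}(\Pi_cF)+\sum_c\operatorname{tr}(\Pi_cQ)\le k^{o(1)}.\tag{2}$$

**Step 2: making $y$ standard.** Fix $c$ and write $x\sim\mu_c$ as $(y_0,z)\in Y_c\oplus Z_c$. Put $y=(I+X_c|_{Y_c})^{-1/2}y_0$, and let $\hat\mu_c$ be the law of $\hat x=(y,z)$.

By Lemma 4, $\hat\mu_c$ satisfies the hypothesis of Theorem 2 with a parameter $\lambda'=\lambda+o(1)$ that does not depend on $c$. Moreover $\mathrm{Cov}(x-\hat x)\preceq(C\eta/\log k)^2I$. By a union bound, except with negligible probability,
$$|\langle w_i-w_j,x-\hat x\rangle|\le\tfrac\eta4\|w_i-w_j\|\quad\text{for all }i,j.\tag{3}$$

**Step 3: a rival that depends only on $y$.** Draw standard Gaussians $z'\in Z_c$ and $\xi\in U$, independent of everything else, and let $j(y)=J((y,z')+\tau\xi)$. Under both $\gamma$ and $\hat\mu_c$, the expert $j(y)$ has law $q$.

Call $j$ *good* if $j\notin S_c$ and $\|\Pi_ce_{ju}\|\le\theta$ for all $u\in\mathrm{hub}(j)$. By Markov's inequality,
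$$\Pr[j(y)\text{ is not good}]\le q(S_c)+\theta^{-2}\operatorname{tr}(\Pi_cQ).\tag{4}$$

For $i\in S_c$ and good $j$, define
$$\Delta_{ij}(y,z)=\ell_i(y,0)-\ell_j(y,0)+\langle w_i-w_{u(i,j)},z\rangle.$$
This differs from $\ell_i-\ell_j$ by $\langle w_{u(i,j)}-w_j,z\rangle$. Goodness and Lemma 5 give
$$\|\Pi_c(w_{u(i,j)}-w_j)\|\le\frac{C\eta}{\log k}\|w_i-w_j\|.$$
So under both $\gamma$ and $\hat\mu_c$, except with negligible probability,
$$|\ell_i-\ell_j-\Delta_{ij}|\le\tfrac\eta4\|w_i-w_j\|\quad\text{for all }i\in S_c\text{ and good }j.\tag{5}$$

Now define
$$A_c=\Big\{(y,z):\ j=j(y)\text{ is good, and }\Delta_{ij}(y,z)>\tfrac\eta2\|w_i-w_j\|\text{ for some }i\in S_c\Big\}.$$
For fixed $(z',\xi)$, this set has the form required by Theorem 2. Its normal vectors are $\Pi_c(w_i-w_u)$ for $i\in S_c$ and $u\in\mathrm{hub}(i)$. The threshold for the pair $(i,u)$ is $+\infty$ unless $j(y)$ is good and $u=u(i,j(y))$. The number of halfspaces is thus
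$$m_c\le C|S_c|\log^2N.$$

Suppose that $x$ is routed correctly at margin $\eta$, that $j(y)$ is good, and that (3) and (5) hold. Then $\hat x\in A_c$. Summing over $c$ and using (2) and (4),
$$k\cdot\mathrm{Acc}_\eta\le k^{o(1)}+\sum_c\mathbb E_{z',\xi}\,\hat\mu_c(A_c).\tag{6}$$

**Step 4: $A_c$ is rare under $\gamma$.** Let $E_j$ be the set of $x$ at which $\ell_i(x)-\ell_j(x)>\frac\eta4\|w_i-w_j\|$ for some $i$. On $E_j$ we have $p_j\le e^{-\eta^2/(32\tau^2)}$, which is negligible. Any point of $A_c$ satisfying (5) lies in $E_{j(y)}$.

We use the inequality $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$, followed by (F3) in the variable $z$. Up to negligible terms,
$$\begin{aligned}\mathbb E_{z',\xi}\,\gamma(A_c)&\le\sum_j\mathbb E\big[p_j(y,z')\,\mathbf 1_{E_j}(y,z)\big]\\&\le2\sum_j\mathbb E\Big(\sqrt{p_j(y,z')}-\sqrt{p_j(y,z)}\Big)^2\le4\operatorname{tr}(\Pi_cF).\end{aligned}$$
Let $\varepsilon_c=\max(\gamma(A_c),1/k)$. By (2), $\sum_c\mathbb E\,\varepsilon_c\le k^{o(1)}$.

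**Step 5: conclusion.** Apply Theorem 2 for each $c$ with $S_c\neq\emptyset$ and each $(z',\xi)$. Its exponential factor is $e^{O(\sqrt{\log k})}=k^{o(1)}$. By Hölder's inequality,
$$\sum_c\mathbb E\,\hat\mu_c(A_c)\le k^{o(1)}\Big(\sum_cm_c\Big)^{1-1/\lambda'}\Big(\sum_c\mathbb E\,\varepsilon_c\Big)^{1/\lambda'}\le N^{1/\alpha}k^{o(1)}.$$
Together with (6), this proves part 3 for $\mathrm{Acc}_\eta$.

### B.4 Softmax Routers

Suppose all rows have norm at most $B$, and add independent standard Gumbel variables to the biases. Fix $x$ and $c$, and let $r=\sum_{i\in S_c}R_i(x)$. By the Gumbel-max identity, the best perturbed score in $S_c$ exceeds every score outside $S_c$ by more than $1$ with probability
$$\frac{r}{r+e(1-r)}\ge\frac re.$$
Since $\|w_i-w_j\|\le2B$, this event gives margin $1/(2B)$. Some fixed value of the Gumbel variables therefore yields a router with $\mathrm{Acc}_{1/(2B)}\ge\mathrm{Acc}/e$. As $1/(2B)=k^{-o(1)}$, the bound of Appendix B.3 applies. This completes the proof of Theorem 4. $\square$

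## C Proof of Corollary 1

Fix $0<\delta<\alpha-1$ and write $\pi_c=\mathbb E_{\mu_c}R(x)$. Call $i\in S_c$ *heavy* if $\pi_c(i)\ge k^{-(\alpha-1-\delta)}$. There are at most $k^{\alpha-\delta}$ heavy experts in total.

Deleting all other experts can only increase the softmax probabilities of the heavy ones. By part 3 of Theorem 4 with $a=\alpha-\delta$, the heavy experts therefore contribute $o(1)$ to $\mathrm{Acc}$. So, on average over $c$, a $1-o(1)$ fraction of the mass of $\pi_c$ lies on experts with $\pi_c(i)<k^{-(\alpha-1-\delta)}$. The per-cluster entropy is thus at least $(1-o(1))(\alpha-1-\delta)\log k$. Let $\delta\downarrow0$.

Conversely, the router of Appendix B.1 has per-cluster entropy at most
$$\log2+\log(N/k)+o(1)\log N=(a-1+o(1))\log k.$$
Letting $a\downarrow\alpha$ shows that the constant is optimal. $\square$
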